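# Accurately Diagonalizing State Spaces with Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a state-space model (SSM) by a diagonal one is useful if the replacement is (1) accurate over unbounded horizons, (2) well conditioned, and (3) small. Zhang et al. observed that standard diagonal SSMs cannot exactly represent the shift underlying autoregressive models, and proposed companion matrices instead. We determine what this obstruction costs. Every stable SSM with $d$ states is approximated to relative error $\varepsilon$ in Hankel norm by a diagonal SSM with $O(d\log(1/\varepsilon))$ states, whose conditioning is within a constant factor of the best dense realization. The constants are absolute: they do not depend on the poles, the state size, the number of channels, the horizon or the accuracy. The shift shows that this number of states is optimal. As a consequence, every $d\times d$ contraction has an approximate diagonal dilation of size $O(d\log(1/\varepsilon))$, with bounded encoder and decoder, that is valid for all powers at once. The reverse simulation is impossible: normalized companion SSMs need unboundedly many states to approximate two-state diagonal SSMs.

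## 1 Introduction

A basic design choice for an SSM is the structure of its state matrix. Diagonal matrices are the simplest choice and are widely used [2–5]. To know that this choice loses nothing, we need to replace an arbitrary SSM by a diagonal one that meets three criteria.

- First, it should be **accurate over long horizons**. The guarantee should hold for all time, even when poles are arbitrarily close to the unit circle.
- Second, it should be **well conditioned**. A model whose output is a small difference of enormous modes cannot be run in low precision.
- Finally, it should be **efficient**, using few more states than the original.

Known constructions each give up one criterion. Almost every matrix is diagonalizable, but its eigenvectors can be arbitrarily ill conditioned. Perturbing before diagonalizing [6–8] gives condition numbers that diverge as the error tends to zero. Fourier constructions [9] and unitary dilations [11] are well conditioned, but their size grows with the horizon. The difficulty already appears for the shift matrix, which Zhang et al. [1] use to argue that time series call for companion matrices.

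We show that the three criteria can be met together, through three contributions.

1. For expressivity, we prove that $O(d\log(1/\varepsilon))$ diagonal states with constant conditioning reproduce any stable $d$-state SSM, with any number of channels (Theorem 1).
2. For long horizons, we deduce a diagonal dilation theorem for matrices. It covers closed-loop forecasts at every horizon simultaneously (Corollary 2).
3. For efficiency, we prove a matching lower bound for the shift (Theorem 2). We also show that the normalized companion SSMs of [1] admit no bounded-overhead simulation of diagonal SSMs (Theorem 3).

So the example of [1] is, up to constants, the hardest one for diagonal SSMs, and it costs a logarithmic factor.

## 2 Preliminaries

**Problem setting.** An SSM $\Sigma=(A,B,C)$ with $d$ states, $p$ inputs and $p'$ outputs is the recurrence
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$
with complex matrices. We omit the skip connection, which can be copied unchanged. The SSM is *stable* if the eigenvalues of $A$ lie in the open unit disc $\mathbb D$, whose boundary we denote by $\mathbb T$. Its *filter* is $h_t=CA^tB$ for $t\ge0$, and its transfer function is $G(z)=C(zI-A)^{-1}B$. We write $a\lesssim b$ if $a\le cb$ for an **absolute** constant $c$, and $a\asymp b$ if also $b\lesssim a$. For positive semidefinite matrices these symbols refer to the semidefinite order.

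**Measuring error.** Define operators from and to square-summable sequences by
$$\mathcal Rf=\sum_{t\ge0}A^tBf_t,\qquad \mathcal Ox=(CA^tx)_{t\ge0}.$$
The Hankel operator $\Gamma=\mathcal O\mathcal R=[h_{s+t}]_{s,t\ge0}$ maps the infinite past to the infinite future. We put $\|h\|_H=\|\Gamma\|$.

**Measuring conditioning.** The *internal gain* of $\Sigma$ is
$$\kappa(\Sigma)=\|\mathcal O\|\,\|\mathcal R\|.$$
It is the largest state reachable with unit input energy, times the largest response to a unit state. Always $\kappa(\Sigma)\ge\|h\|_H$, and balanced realizations [21], which are generally dense, attain equality. In a diagonal SSM, $\kappa$ controls cancellation: changing the weight of each mode by a relative amount at most $\eta$ changes the filter by at most $\eta\kappa$ in Hankel norm.

Rescaling $(B,C)$ to $(cB,C/c)$, we may assume $\|\mathcal O\|=\|\mathcal R\|$. With this convention, $\kappa$ is subadditive when SSMs run in parallel and their outputs are summed.

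## 3 Method: Diagonalizing by Low-Rank Feedback

Sec. 3.1 gives the main theorem and its construction. Sec. 3.2 applies it to forecasting, and Sec. 3.3 gives a closed formula for one channel. All proofs are in App. B.

### 3.1 Expressive Diagonal SSMs with Constant Conditioning

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $h$ be the filter of a stable SSM with $d$ states and any number of inputs and outputs, and let $0<\varepsilon\le1/2$. Then there is a stable diagonal SSM $\hat\Sigma$ with nonzero eigenvalues, $N$ states and filter $\hat h$ such that*
$$N\le C_0\,d\log(1/\varepsilon),\qquad \|h-\hat h\|_H\le\varepsilon\|h\|_H,\qquad \kappa(\hat\Sigma)\le C_0\|h\|_H .$$

Since its eigenvalues are nonzero, $\hat\Sigma$ is the zero-order-hold discretization of a stable continuous-time diagonal SSM. The obstruction to exact representation in [1, Proposition 2] thus disappears at logarithmic cost. If $h$ is real, averaging $\hat\Sigma$ with its conjugate makes $\hat h$ real and doubles $N$.

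The theorem also controls the output at every time step, for every bounded input.

**Corollary 1.** *With $N\lesssim d\log(d/\varepsilon)$ states and the same bound on $\kappa$, one can achieve $\sum_{t\ge0}\|h_t-\hat h_t\|\le\varepsilon\|h\|_H$.*

**Challenges.** The filter is a contour integral, $h_t=\frac1{2\pi i}\oint z^tG(z)\,dz$. A quadrature rule for this integral is a diagonal SSM, in which a node with a weight of rank $r$ costs $r$ states. Contours near $\mathbb T$ are well conditioned but need many nodes. Contours near the poles need few nodes but can have huge weights. With several channels, the right place to stop differs between directions in channel space, and those directions rotate with $z$.

**Solution.** We cover the disc by small discs and remove the poles on each by a low-rank feedback term. The differences between neighboring corrections replace the contour. A matrix potential $V$ governs the corrections. Its square integral is $O(d)$, which bounds their total rank. It is also strictly superharmonic, which bounds $\kappa$ without any dependence on dimension.

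> **Algorithm 1** (construction of $\hat\Sigma$; details in App. B.1)
>
> **Require:** a stable SSM and an integer $m\asymp\log(1/\varepsilon)$.
> 1. Embed $(A,B)$ in a lossless system, with inverse transfer function $\Theta$.
> 2. Form the potential $V$ from $I-\Theta^*\Theta$ and $I-\Theta\Theta^*$.
> 3. On each disc of the cover, with center $a$, form the corrected function $L_a$.
> 4. On each overlap, apply an $m$-point quadrature rule to $L_a^{-1}-L_b^{-1}$.
> 5. Split the weights into rank-one terms, one per state, and restore the readout.

### 3.2 Long Horizon Forecasting with Diagonal Dilations

The closed-loop decoder of [1] forecasts by powering a matrix $A+BK$. Perturbing this matrix by $\varepsilon$ may change its powers completely after $1/\varepsilon$ steps. The following guarantees have no such limit.

**Corollary 2.** *Let $A\in\mathbb C^{d\times d}$ and $0<\varepsilon\le1/2$.*

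*(i) If $\|A\|\le1$, there are a diagonal contraction $\Lambda$ of size $N\lesssim d\log(1/\varepsilon)$ and matrices $X,Y$ with $\|X\|,\|Y\|\lesssim1$ such that every polynomial $\varphi$ satisfies*
$$\|\varphi(A)-Y\varphi(\Lambda)X\|\le\varepsilon\max_{\mathbb T}|\varphi| .$$
*In particular, $\sup_{t\ge0}\|A^t-Y\Lambda^tX\|\le\varepsilon$.*

*(ii) If $A$ is stable and $C$ is any readout, there are a stable diagonal $\Lambda$ of size $N\lesssim d\log(1/\varepsilon)$ and matrices $\hat C,X$ such that, for every state $x$, the forecasts $y_t=CA^tx$ and $\hat y_t=\hat C\Lambda^tXx$ satisfy*
$$\|y-\hat y\|_2\le\varepsilon\|y\|_2,\qquad \|\hat{\mathcal O}\|\,\|Xx\|\lesssim\|y\|_2 .$$

### 3.3 An Explicit Formula for One Channel

The constant $C_0$ that our proof gives is large. For one channel, a simple construction has small constants, at the price of a factor $d$ in the bound on $\kappa$. It averages $m$ closed-loop copies of the system, each of which is a companion SSM.

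For a monic polynomial $Q$ of degree $d$, put $Q^\#(z)=z^d\,\overline{Q(1/\bar z)}$.

**Proposition 1.** *Let $G=P/Q$ be the transfer function of a stable single-channel SSM with characteristic polynomial $Q$ of degree $d$. Let $m\ge1$, $\omega=e^{2\pi i/m}$ and $0<r\le1/2$. For some $|\zeta|<r$, the function*
$$\hat G=\frac1m\sum_{k=0}^{m-1}\frac{P}{Q-\omega^k\zeta\,Q^\#}$$
*is realized by a stable diagonal SSM with $md$ states, and*
$$|\hat G-G|\le2r^m|G|\ \text{ on }\mathbb T,\qquad \kappa(\hat\Sigma)\le\frac{3d}{r}\max_{\mathbb T}|G| .$$

## 4 Optimality and Comparisons

### 4.1 Main Lower Bound: The Shift

The companion SSM of [1] for the seasonal autoregression $u_t=u_{t-d}$ has filter $h_t=\mathbf 1\{t=d-1\}$. Its Hankel operator has $d$ nonzero singular values, all equal to $1$.

**Theorem 2.** *Let $h$ be this filter, with $d\ge2$, and let $0<\varepsilon\le1/2$ and $\bar\kappa\ge1$. Suppose a stable diagonal SSM with $N$ states has $\|h-\hat h\|_H\le\varepsilon$ and $\kappa(\hat\Sigma)\le\bar\kappa$. Then $N\ge d$, and for every $\delta\in(0,1)$,*
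$$N\ge(d-1)\,\frac{(1-\delta)\log(1/\varepsilon)-\log50}{\log(162\,\bar\kappa/\delta^2)} .$$
*The displayed bound also holds for dilations of the $d\times d$ shift matrix as in Corollary 2(i), whenever $\|X\|\|Y\|\le\bar\kappa$.*

For every fixed $\bar\kappa\ge C_0$, the worst-case number of states is therefore $\Theta(d\log(1/\varepsilon))$. With only $O(d)$ states, the internal gain must grow as a power of $1/\varepsilon$.

Proposition 1 shows that the denominator is also right. Consider single-channel systems with $\max_{\mathbb T}|G|\le1$, in the regime $1\ll\log d\ll\log\bar\kappa\ll\log(1/\varepsilon)$. The two bounds then agree, and the worst-case number of states is $(1+o(1))\,d\log(1/\varepsilon)/\log\bar\kappa$.

### 4.2 Comparison with Dense SSMs

When the target has slowly decaying Hankel singular values, even the logarithm disappears.

**Corollary 3.** *Let $h$ be any matrix-valued filter whose Hankel operator is compact, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $0<\varepsilon<\sigma_1$. Some stable diagonal SSM satisfies*
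$$\|h-\hat h\|_H\le2\varepsilon,\qquad\kappa(\hat\Sigma)\lesssim\sigma_1,\qquad N\lesssim\sum_{j:\,\sigma_j>\varepsilon}\log(2\sigma_j/\varepsilon).$$

If $\sigma_j=\Theta(j^{-s})$ for a fixed $s>0$, this gives $N=O(\varepsilon^{-1/s})$. Any SSM with this error, dense or not, needs $\Omega(\varepsilon^{-1/s})$ states, because its Hankel operator has rank at most its state size.

### 4.3 Comparison with Companion SSMs

To bound gradients, [1] normalizes the last column $a$ of each companion matrix to have $\ell_1$ norm one. Call a real companion matrix *normalized* if $\|a\|_1\le1$.

**Theorem 3.** *Let $0<\delta\le1/2$, $\lambda=(1-\delta)e^{i\pi\sqrt2}$ and $h_t=\lambda^t+\bar\lambda^t$. Let $\hat h$ be the filter of an SSM with $N$ states whose state matrix is block triangular, with normalized companion matrices as diagonal blocks. If $\|h-\hat h\|_2\le\frac14\|h\|_2$, then $N\gtrsim\delta^{-1/3}$.*

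The target is a two-state diagonal SSM. The hypothesis covers all series and parallel linear combinations of normalized companion SSMs. It does not cover unnormalized or closed-loop layers.

## 5 Conclusion

Well-conditioned diagonal SSMs simulate all stable linear time-invariant systems with overhead $\Theta(\log(1/\varepsilon))$, and the shift is a worst case. These results concern representation, and do not show that gradient training finds the approximants. We leave open whether $\kappa$ can be brought within a factor $1+\eta$ of optimal using $O_\eta(d\log(1/\varepsilon))$ states.

# Appendix

## A Related Work

### A.1 Classical Approaches

**Diagonalization and dilation.** Davies [6] asked how well a matrix can be diagonalized after a small perturbation. Banks et al. [7] obtained eigenvector condition number $O(d^{3/2}/\varepsilon)$ for a perturbation of relative size $\varepsilon$. By Theorem 2, no method that keeps the dimension can remove the dependence on $\varepsilon$. The Sz.-Nagy dilation [10] is exact for all powers but is generally infinite dimensional. Its finite versions [11, 12] handle a finite-dimensional space of functions, with size growing in the dimension of that space. Corollary 2(i) handles all polynomials at once, in exchange for error $\varepsilon$ and bounded maps in place of isometries.

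**Hankel operators.** Scalar trace-class Hankel operators are absolutely convergent sums of rank-one Hankel operators [13, 14]. This is the closest classical result to Theorem 1. It bounds the total weight by the nuclear norm, which can be $d\|h\|_H$, and does not provide an exponential rate.

**Techniques.** Our construction is a matrix substitute for Carleson's contours [15]. The usual box test for the Carleson embedding loses a factor that grows with the dimension [16]. We therefore prove the embedding directly, by the Green's formula argument known as Uchiyama's lemma [17]. It uses the joint convexity of $f^*M^{-1}f$, which also underlies Bellman function proofs such as [18]. Finite-rank regularization of an inverse is the idea behind Grushin problems [19]. The averaging in Proposition 1 is an interior, discrete analogue of Aleksandrov–Clark averaging, and Theorem 2 uses Kolmogorov's inequality [20]. The spectral gap behind Theorem 3 is related to Karpelevich's regions [22].

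### A.2 Deep Learning Approaches

Diagonal layers [2–5] are commonly justified by the density of diagonalizable matrices. Yu et al. [8] show that a standard diagonal initialization does not converge to S4 in operator norm, and propose perturbing before diagonalizing. Ran-Milo et al. [9] match any filter up to time $t$ with $t$ complex diagonal states and moderate weights. They also show that real eigenvalues can require exponentially large weights. François et al. [23] study delays much longer than the state size, which complements Theorem 2. Parnichkun et al. [24] discuss the restrictiveness of $\ell_1$ normalization. Rochau [25] studies exact diagonal equivalence for input-dependent models.

## B Proofs and Theoretical Discussion

Let $d^2z$ denote area and let $d\tau=(1-|z|^2)^{-2}d^2z$. We use four standard results.

- **Nehari–Page** [13, Ch. 2]. For a stable SSM, there is a bounded analytic matrix function $\Phi$ on $\mathbb D$ with $\operatorname{ess\,sup}_{\mathbb T}\|G+\Phi\|=\|h\|_H$.
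- **Block Adamyan–Arov–Krein and Kronecker** [13, Chs. 2, 4]. If $\Gamma$ is compact, then for each $k$ some stable SSM with at most $k$ states is within $\sigma_{k+1}(\Gamma)$ of $h$ in Hankel norm.
- **Hardy's inequality** (the spectral gap of the hyperbolic disc). If $u$ is smooth on $\overline{\mathbb D}$ and vanishes on $\mathbb T$, then $\int|u|^2d\tau\le\int|\nabla u|^2d^2z$.
- **Forelli–Rudin** [26, Thm. 1.7]. For $z\in\mathbb D$, $\int_{\mathbb D}(1-|w|^2)^{-3/4}|1-\bar wz|^{-3/2}d^2w\lesssim(1-|z|^2)^{-1/4}$.

### B.1 Expressivity Results

We prove Theorem 1 in six steps. We may assume $h\ne0$.

Identify square-summable sequences with functions in the Hardy space $H^2$, with norm $\|\cdot\|_2$. For a row function $g$ and a column function $f$, the bilinear form of $\Gamma$ is
$$\sum_{s,t}g_sh_{s+t}f_t=\frac1{2\pi i}\oint_{\mathbb T}gGf\,dz .$$
Consider a diagonal SSM with eigenvalues $\lambda_j$, input rows $b_j$ and readout columns $c_j$. Its form is $\sum_jg(\lambda_j)c_jb_jf(\lambda_j)$, and
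$$\|\mathcal R\|^2=\sup_{\|f\|_2=1}\sum_j|b_jf(\lambda_j)|^2,\qquad\|\mathcal O\|^2=\sup_{\|g\|_2=1}\sum_j|g(\lambda_j)c_j|^2. \tag{1}$$

Put $U(a,t)=\{z:|z-a|\le t(1-|a|)\}$. We say that $z$ is *near* $a$ if $z\in U(a,1/2)$. In that case $1-|z|\asymp1-|a|$.

For $V\succeq0$, write $E\lhd V$ if $E=V^{1/2}ZV^{1/2}$ with $\|Z\|\lesssim1$. Equivalently, $|y^*Ex|\lesssim\|V^{1/2}x\|\|V^{1/2}y\|$ for all $x,y$. If $E\lhd V$ and $V\lesssim V'$, then $E\lhd V'$. If $0\preceq E\lesssim V$, then $E\lhd V$.

#### Step 1: The lossless embedding

Restrict to the reachable subspace and change basis so that $\mathcal R\mathcal R^*=I$. This preserves $h$ and does not increase $d$. Now $AA^*+BB^*=I$, so $\|A\|\le1$ and there is a unitary matrix $W=\begin{pmatrix}A&B\\C'&D'\end{pmatrix}$ of size $d+p$. Define
$$\alpha(z)=(I-zA^*)^{-1}C'^*,\qquad\beta(z)=B^*(I-zA^*)^{-1},\qquad\Theta(z)=D'^*+zB^*\alpha(z).$$
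These functions are analytic on a neighborhood of $\overline{\mathbb D}$, and
$$W^*\binom{z\alpha}{I}=\binom{\alpha}{\Theta},\qquad (z\beta,\ I)\,W^*=(\beta,\ \Theta).$$
Since $W$ is unitary, we obtain $(zI-A)\alpha=B\Theta$ and
$$D_1:=I-\Theta^*\Theta=(1-|z|^2)\alpha^*\alpha,\qquad D_2:=I-\Theta\Theta^*=(1-|z|^2)\beta\beta^* . \tag{2}$$
Thus $\Theta$ is contractive on $\mathbb D$ and unitary on $\mathbb T$. Put
$$\Xi=\begin{pmatrix}0&\Theta^*\\\Theta&0\end{pmatrix},\qquad D=I-\Xi^2=\operatorname{diag}(D_1,D_2).$$

**Lemma 1.** *(a) If $z\in U(a,t)$ with $t\le1/2$, then $D(z)\asymp D(a)$ and*
$$\Theta(z)-\Theta(a)=D_2(a)^{1/2}ZD_1(a)^{1/2}\quad\text{with }\|Z\|\le2t .$$
*In particular, $\Xi(z)-\Xi(a)\lhd D(a)$.*

*(b) $\int\operatorname{tr}D^2\,d\tau\lesssim d$.*

*Proof.* (a) Let $S=(I-aA^*)(I-zA^*)^{-1}$. Then $\|S^{-1}-I\|\le|z-a|/(1-|a|)\le1/2$, so $\|S^{\pm1}\|\le2$. We have $\alpha(z)=S\alpha(a)$, $\beta(z)=\beta(a)S$ and $\Theta(z)-\Theta(a)=(z-a)\beta(a)S\alpha(a)$. The claims now follow from (2).

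(b) Let $\mathcal O'x=(C'A^tx)_{t\ge0}$. It is an isometry, because $A^*A+C'^*C'=I$ and $A$ is stable. Expanding $\Theta$ in its Taylor series gives
$$\frac1\pi\int\Big\|\frac{d\Theta}{dz}\Big\|_F^2d^2z=\sum_{n\ge1}n\|C'A^{n-1}B\|_F^2=\|\mathcal O'\mathcal R\|_F^2=d .$$
Also $\|\nabla D\|_F\lesssim\|d\Theta/dz\|_F$, and $D=0$ on $\mathbb T$. Apply Hardy's inequality to each entry of $D$. ∎

#### Step 2: The potential

Define
$$k(z,w)=\left(\frac{(1-|z|^2)(1-|w|^2)}{|1-\bar wz|^2}\right)^{3/4},\qquad V(z)=\int k(z,w)D(w)\,d\tau(w)\succeq0 .$$
By (2), $D(w)/(1-|w|^2)$ is bounded for the given system. Hence the integral and its $z$-derivatives converge locally uniformly, and $V$ is smooth on $\mathbb D$.

**Lemma 2.** *(a) $D\lesssim V$, and $V(z)\asymp V(a)$ for $z$ near $a$.*

*(b) $\int\operatorname{tr}V^2\,d\tau\lesssim d$.*

*(c) $-(1-|z|^2)^2\Delta V\succeq\frac34V$.*

*Proof.* (a) For $z$ near $a$ we have $|1-\bar wz|\asymp|1-\bar wa|$, so $k(z,w)\asymp k(a,w)$ uniformly in $w$. This gives the second claim. For the first, restrict the integral defining $V(a)$ to $U(a,1/2)$. This set has $\tau$-measure $\asymp1$, and on it $k(a,w)\asymp1$ and $D(w)\asymp D(a)$.

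(b) Let $\psi(w)=(1-|w|^2)^{1/2}$. The Forelli–Rudin estimate says that $\int k(z,w)\psi(w)\,d\tau(w)\lesssim\psi(z)$. By Schur's test, the symmetric kernel $k$ is bounded on $L^2(\tau)$. Apply this to each entry of $D$ and use Lemma 1(b).

(c) Both $k$ and $(1-|z|^2)^2\Delta$ are invariant under automorphisms of the disc. So it suffices to check the inequality for $k(z,0)=(1-|z|^2)^{3/4}$, and direct computation gives
$$-(1-|z|^2)^2\Delta k(z,0)=3\big(1-\tfrac34|z|^2\big)k(z,0)\ge\tfrac34k(z,0).\qquad∎$$

#### Step 3: A dimension-free embedding

Fix a Whitney cover of $\mathbb D$. This is a countable set $\mathcal A\subset\mathbb D$ with a smooth partition of unity $(\chi_a)_{a\in\mathcal A}$ such that:

- $\chi_a\ge0$ is supported in $U(a,1/100)$, and $|\nabla\chi_a|\lesssim1/(1-|a|)$;
- each point lies in $O(1)$ of the discs $U(a,1/2)$.

A maximal set that is separated by a small fixed hyperbolic distance provides such a cover. It does not depend on the system. Define
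$$M=6I+\Xi+V\succeq I+V,\qquad T=V^{1/2}M^{-1}.$$
We will use the following fact, where $\operatorname{Re}L=(L+L^*)/2$:
$$\operatorname{Re}L\gtrsim I+V\quad\Longrightarrow\quad L\text{ is invertible and }\|V^{1/2}L^{-1}V^{1/2}\|\lesssim1. \tag{3}$$
Indeed, $x=L^{-1}V^{1/2}y$ satisfies $\|V^{1/2}x\|^2\lesssim\operatorname{Re}x^*Lx\le\|V^{1/2}x\|\|y\|$.

**Lemma 3.** *Let $\mathbf f$ be a harmonic polynomial with values in $\mathbb C^{2p}$, and put $[\mathbf f]_a=\max_{z\in U(a,1/8)}\|T(z)\mathbf f(z)\|$. Then*
$$\sum_{a\in\mathcal A}(1-|a|)\,[\mathbf f]_a^2\lesssim\|\mathbf f\|_{L^2(\mathbb T)}^2 .$$

*Proof.* Let $v=M^{-1}\mathbf f$ and $q=\mathbf f^*M^{-1}\mathbf f$, so that $0\le q\le\|\mathbf f\|^2$. Differentiating twice in a real coordinate $x$ gives
$$q_{xx}=2v_x^*Mv_x+2\operatorname{Re}(\mathbf f_{xx}^*v)-v^*M_{xx}v .$$
Since $\mathbf f$ and $\Xi$ are harmonic, Lemma 2(c) yields
$$\Delta q\ge-v^*(\Delta V)v\ge\tfrac34(1-|z|^2)^{-2}\|T\mathbf f\|^2 .$$
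By Green's formula, $\frac1{2\pi}\int_{|z|<\rho}\Delta q\,\log(\rho/|z|)\,d^2z$ equals the mean of $q$ on $|z|=\rho$ minus $q(0)$. Let $\rho\uparrow1$ and use $\log(1/|z|)\ge1-|z|$. We get
$$\int\|T\mathbf f\|^2\frac{d^2z}{1-|z|}\lesssim\|\mathbf f\|_{L^2(\mathbb T)}^2. \tag{4}$$

Next let $z$ be near $a$. By Lemmas 1(a) and 2(a), $M(z)-M(a)=V(a)^{1/2}ZV(a)^{1/2}$ with $\|Z\|\lesssim1$. The resolvent identity gives
$$T(a)=\big(I+V(a)^{1/2}M(a)^{-1}V(a)^{1/2}Z\big)V(a)^{1/2}M(z)^{-1}.$$
By (3) and $V(a)\asymp V(z)$, we have $\|T(a)y\|\lesssim\|T(z)y\|$ for all vectors $y$. The same argument applies with $a$ and $z$ exchanged, so $\|T(a)y\|\asymp\|T(z)y\|$.

The function $z\mapsto\|T(a)\mathbf f(z)\|^2$ is subharmonic. Therefore
$$[\mathbf f]_a^2\lesssim(1-|a|)^{-2}\int_{U(a,1/2)}\|T(z)\mathbf f(z)\|^2d^2z .$$
Multiply by $1-|a|$ and sum, using bounded overlap and (4). ∎

#### Step 4: Local low-rank corrections

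Wherever $\Theta$ is invertible, let
$$L_\infty=\begin{pmatrix}6I&\Theta^{-1}\\\Theta&6I\end{pmatrix},\qquad\text{so that}\qquad L_\infty^{-1}=\frac1{35}\begin{pmatrix}6I&-\Theta^{-1}\\-\Theta&6I\end{pmatrix}. \tag{5}$$

Fix $a\in\mathcal A$. Write $\Theta(a)=\Omega\Pi$ with $\Omega$ unitary and $0\preceq\Pi\preceq I$. Obtain $\Pi'$ from $\Pi$ by replacing each eigenvalue below $1/2$ by $1$. Let $E_a=\Omega(\Pi'-\Pi)$, and let $V_a$ be the positive part of $V(a)-I$. On $U(a,1/8)$, define
$$R_a(z)=(\Theta(z)+E_a)^{-1},\qquad L_a(z)=\begin{pmatrix}6I&R_a(z)\\\Theta(z)&6I\end{pmatrix}+V_a .$$
Put $r_a=\operatorname{rank}E_a+\operatorname{rank}V_a$.

The matrix $\Theta(a)+E_a=\Omega\Pi'$ has singular values at least $1/2$, and $\|\Theta(z)-\Theta(a)\|\le1/4$ by Lemma 1(a). So $R_a$ is analytic and $\|R_a\|\le4$. Consequently
$$\operatorname{Re}L_a(z)\succeq2I+V_a\succeq I+V(a)\gtrsim I+V(z), \tag{6}$$
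and $L_a^{-1}$ is analytic too.

**Lemma 4.** *(a) $\sum_ar_a\lesssim d$. If $r_a=0$, then $L_a=L_\infty$.*

*(b) For $z\in U(a,1/8)\cap U(b,1/8)$,*
$$J_{ab}(z):=L_a(z)^{-1}-L_b(z)^{-1}=T(z)^*Z\,T(z)$$
*for some $Z$ with $\|Z\|\lesssim1$ and $\operatorname{rank}Z\le r_a+r_b$.*

*Proof.* (a) The rank of $E_a$ counts the eigenvalues of $D_1(a)$ above $3/4$. The rank of $V_a$ counts the eigenvalues of $V(a)$ above $1$. Eigenvalues are monotone in the semidefinite order, so Lemma 2(a) gives
$$r_a\lesssim\operatorname{tr}V(a)^2\lesssim\int_{U(a,1/2)}\operatorname{tr}V^2\,d\tau .$$
Sum over $a$ and apply Lemma 2(b). The second claim is immediate from the definitions.

(b) Write $D_i$ for $D_i(a)$, so that $D_1=I-\Pi^2$ and $D_2=\Omega D_1\Omega^*$. We first show that $R_a(z)-\Theta(z)^*$ has the form $D_1^{1/2}ZD_2^{1/2}$ with $\|Z\|\lesssim1$. It is a sum of three terms, each of which has this form.

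- For $\Theta(a)^*-\Theta(z)^*$, this is Lemma 1(a).
- We have $R_a(a)-\Theta(a)^*=(\Pi'^{-1}-\Pi)\Omega^*$. Here $0\preceq\Pi'^{-1}-\Pi\preceq2D_1$ and $D_1^{1/2}\Omega^*=\Omega^*D_2^{1/2}$.
- With $e=\Theta(z)-\Theta(a)$, we have $R_a(z)-R_a(a)=-R_a(a)\big(e-eR_a(z)e\big)R_a(a)$. By Lemma 1(a), the middle factor is $D_2^{1/2}ZD_1^{1/2}$ with $\|Z\|\lesssim1$. Finally, $R_a(a)=\Pi'^{-1}\Omega^*$ satisfies $R_a(a)D_2^{1/2}=D_1^{1/2}R_a(a)$.

Since $D(a)\lesssim V(z)$ and $0\preceq V_a\lesssim V(z)$, it follows that
$$E:=L_a(z)-M(z)=\begin{pmatrix}0&R_a(z)-\Theta(z)^*\\0&0\end{pmatrix}+V_a-V(z)\ \lhd\ V(z).$$
By (3) and (6), also $EL_a(z)^{-1}E\lhd V(z)$. Hence, at $z$,
$$L_a^{-1}-M^{-1}=-M^{-1}(E-EL_a^{-1}E)M^{-1}=T^*Z_aT,\qquad\|Z_a\|\lesssim1 .$$
Subtract the same identity for $b$, and let $Z$ be the compression of $Z_a-Z_b$ to the range of $T$. Then $J_{ab}=T^*ZT$, and
$$\operatorname{rank}Z=\operatorname{rank}J_{ab}=\operatorname{rank}(L_a-L_b).$$
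This is at most $r_a+r_b$, because $R_a-R_b=R_a(E_b-E_a)R_b$. ∎

#### Step 5: Gluing and quadrature

**Lemma 5.** *For every integer $m\ge1$, there are $N\lesssim md$ points $\lambda_j\in\mathbb D\setminus\{0\}$, columns $c_j$ and rows $b_j$ such that all $f,g\in H^2$ satisfy*
$$\sum_j|b_jf(\lambda_j)|^2\lesssim\|f\|_2^2,\qquad\sum_j|g(\lambda_j)c_j|^2\lesssim\|g\|_2^2, \tag{7}$$
$$\Big|\frac1{2\pi i}\oint_{\mathbb T}g\Theta^{-1}f\,dz-\sum_jg(\lambda_j)c_jb_jf(\lambda_j)\Big|\lesssim2^{-m}\|f\|_2\|g\|_2. \tag{8}$$

*Proof.* By density, we may take $f$ and $g$ to be polynomials. Put $\mathbf f=\binom0f$ and $\mathbf g=(g,0)$. Lemma 3 applies to both $\mathbf f$ and $\mathbf g^*$.

*Gluing.* Let $\Psi=\sum_a\chi_aL_a^{-1}$. Only finitely many $r_a$ are nonzero, so $\Psi$ is smooth and equals $L_\infty^{-1}$ near $\mathbb T$. Since $\sum_b\chi_b=1$ and $\sum_a\bar\partial\chi_a=0$,
$$\bar\partial\Psi=\sum_{a,b}\chi_b\,(\bar\partial\chi_a)\,J_{ab}.$$
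By (5) and Stokes' theorem,
$$\frac1{2\pi i}\oint_{\mathbb T}g\Theta^{-1}f\,dz=\sum_{(a,b)}\int\mathbf gJ_{ab}\mathbf f\,d\mu_{ab},\qquad d\mu_{ab}=-\frac{35}\pi\chi_b\,\bar\partial\chi_a\,d^2z . \tag{9}$$
The sum runs over the finitely many pairs such that $U(a,1/100)$ meets $U(b,1/100)$ and $r_a+r_b>0$. For such a pair, $1-|a|\le\frac{101}{99}(1-|b|)$, and hence $U(a,1/25)\subset U(b,1/8)$. By bounded overlap, each point of $\mathcal A$ belongs to $O(1)$ pairs. The total variation satisfies $\|\mu_{ab}\|\lesssim1-|a|$.

*Quadrature.* Fix a pair. Use the coordinate $\zeta=50\,\xi\,(z-a)/(1-|a|)$, where $|\xi|=1$. Then $\mu_{ab}$ is supported in $|\zeta|\le1/2$, and $u=\mathbf gJ_{ab}\mathbf f$ is analytic on $|\zeta|\le2$. Take the $m$ nodes $\zeta=\omega^n$, with $\omega=e^{2\pi i/m}$ and $0\le n<m$. Choose $\xi$ so that no node is at $z=0$. Give the nodes the weights
$$w_n=\frac1m\sum_{l=0}^{m-1}\omega^{-nl}\int\zeta^l\,d\mu_{ab}.$$
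This rule is exact on polynomials of degree below $m$, and $\sum_n|w_n|\le2\|\mu_{ab}\|$.

By Cauchy's estimates, on $|\zeta|\le1$ the function $u$ is within $2^{1-m}\max_{|\zeta|\le2}|u|$ of its Taylor polynomial of degree $m-1$. By Lemma 4(b), the quadrature error is therefore
$$\lesssim2^{-m}(1-|a|)\,[\mathbf g^*]_a[\mathbf f]_a .$$
By Cauchy–Schwarz and Lemma 3, the total error in (9) is $\lesssim2^{-m}\|f\|_2\|g\|_2$.

*States.* Consider a node at $z=\lambda$ with weight $w$. Lemma 4(b) and the singular value decomposition give
$$wJ_{ab}(\lambda)=\sum_{l=1}^{r_a+r_b}T(\lambda)^*y_l\,x_l^*T(\lambda),\qquad\sum_lx_lx_l^*\lesssim|w|I,\quad\sum_ly_ly_l^*\lesssim|w|I .$$
Each term becomes one state $j$ with $\lambda_j=\lambda$. Its column $c_j$ consists of the first $p$ entries of $T(\lambda)^*y_l$, and its row $b_j$ consists of the last $p$ entries of $x_l^*T(\lambda)$. The quadrature sum is then the sum in (8), which proves (8).

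The states at this node contribute $\lesssim|w|[\mathbf f]_a^2$ and $\lesssim|w|[\mathbf g^*]_a^2$ to the two sums in (7). Summing over nodes and pairs and applying Lemma 3 proves (7). Finally, $N\le m\sum_{(a,b)}(r_a+r_b)\lesssim md$ by Lemma 4(a). ∎

#### Step 6: Restoring the readout

*Proof of Theorem 1.* Take $\Phi$ from the Nehari–Page theorem. Since $(zI-A)\alpha=B\Theta$, the function
$$F=(G+\Phi)\Theta=C\alpha+\Phi\Theta$$
is bounded and analytic on $\mathbb D$. As $\Theta$ is unitary on $\mathbb T$, we have $\sup_{\mathbb D}\|F\|=\|h\|_H$. By Cauchy's theorem,
$$\oint_{\mathbb T} gGf\,dz=\oint_{\mathbb T}(gF)\Theta^{-1}f\,dz .$$
Let $\hat\Sigma$ have eigenvalues $\lambda_j$, input rows $b_j$ and readout columns $F(\lambda_j)c_j$. Apply Lemma 5 to $f$ and $gF$, noting that $\|gF\|_2\le\|h\|_H\|g\|_2$. Then (1) and (7) give $\kappa(\hat\Sigma)\lesssim\|h\|_H$, and (8) gives $\|h-\hat h\|_H\lesssim2^{-m}\|h\|_H$. Choose $m=\log_2(1/\varepsilon)+O(1)$. ∎

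*Proof of Corollary 1.* The block diagonal of a Hankel operator contains the even terms of its filter, and the first block superdiagonal contains the odd terms. Each of these two parts has nuclear norm at most that of the whole operator. Applying Theorem 1 with accuracy $\varepsilon'$ therefore gives
$$\sum_t\|h_t-\hat h_t\|\le2(N+d)\,\varepsilon'\|h\|_H\lesssim d\sqrt{\varepsilon'}\,\|h\|_H .$$
Take $\varepsilon'=c\,(\varepsilon/d)^2$ for a small absolute constant $c$. ∎

*Proof of Corollary 2.* (i) A matrix contraction is the orthogonal direct sum of a unitary matrix and a stable one. The unitary part is diagonalized exactly, so assume that $A$ is stable. Take $B=(I-AA^*)^{1/2}$ and $C=(I-A^*A)^{1/2}$. Then $\mathcal R\mathcal R^*=\mathcal O^*\mathcal O=I$ and $\|h\|_H=1$.

Apply Theorem 1, scaled so that $\|\hat{\mathcal O}\|=\|\hat{\mathcal R}\|$, and let $\Lambda$ be the resulting state matrix. Put $X=\hat{\mathcal R}\mathcal R^*$ and $Y=\mathcal O^*\hat{\mathcal O}$. If $\mathcal S$ denotes multiplication by $z$ on $H^2$, then $\mathcal R\mathcal S=A\mathcal R$ and $\hat{\mathcal R}\mathcal S=\Lambda\hat{\mathcal R}$. Hence
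$$\varphi(A)-Y\varphi(\Lambda)X=\mathcal O^*(\Gamma-\hat\Gamma)\,\varphi(\mathcal S)\,\mathcal R^*,$$
which has norm at most $\varepsilon\max_{\mathbb T}|\varphi|$.

(ii) Quotient out $\ker\mathcal O$ and choose coordinates with $\mathcal O^*\mathcal O=I$. Then $\|A\|\le1$ and $\|x\|=\|y\|_2$. With the given readout, and with $B$ and $X$ defined as in (i), we have $y-\hat y=(\Gamma-\hat\Gamma)\mathcal R^*x$. Both bounds follow from Theorem 1. ∎

### B.2 Efficiency Results

*Proof of Proposition 1.* The function $\theta=Q/Q^\#$ is a Blaschke product of degree $d$. The function $F=P/Q^\#$ is analytic on $\overline{\mathbb D}$, and $|F|=|G|$ on $\mathbb T$. Put $G_\zeta=F/(\theta-\zeta)$. Averaging over roots of unity gives
$$\hat G=\frac1m\sum_kG_{\omega^k\zeta}=\frac G{1-(\zeta/\theta)^m}.$$
Since $|\theta|=1$ on $\mathbb T$, this proves the error bound.

For all but finitely many $\zeta\in\mathbb D$, the equation $\theta(w)=\zeta$ has $d$ simple roots, all in $\mathbb D$, and
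$$G_\zeta(z)=\sum_{\theta(w)=\zeta}\frac{F(w)}{\theta'(w)(z-w)} .$$
A single mode $\gamma/(z-w)$ has internal gain $|\gamma|/(1-|w|^2)$. By subadditivity,
$$\kappa(\hat\Sigma)\le\max_{\mathbb T}|G|\cdot\frac1m\sum_ks(\omega^k\zeta),\qquad s(\zeta)=\sum_{\theta(w)=\zeta}\frac1{|\theta'(w)|(1-|w|^2)} .$$
Hardy's inequality for $1-|\theta|^2$ gives $\frac9{16}\tau\{|\theta|<\frac12\}\le4\int|\theta'|^2d^2w=4\pi d$. By a change of variables and Cauchy–Schwarz,
$$\int_{|\zeta|<r}s\,d^2\zeta=\int_{|\theta|<r}\frac{|\theta'|\,d^2w}{1-|w|^2}\le(\pi r^2d)^{1/2}\Big(\frac{64\pi d}9\Big)^{1/2}=\frac83\pi rd .$$
So $\frac1m\sum_ks(\omega^k\zeta)$ has mean less than $3d/r$ over $|\zeta|<r$, and a suitable $\zeta$ exists. ∎

*Proof of Theorem 2.* The bound $N\ge d$ follows by comparing ranks. For the other bound, let $n=d-1$ and write $\hat h_t=\sum_j\gamma_j\lambda_j^t$. We use only that $|\lambda_j|\le1$ and that
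$$\sum_j|\gamma_j|\le\bar\kappa,\qquad\Big|\sum_t\varphi_t(\hat h_t-h_t)\Big|\le\varepsilon\max_{\mathbb T}|\varphi|\quad\text{for all polynomials }\varphi. \tag{10}$$
For an SSM, (10) holds because $\sum_j|\gamma_j|\le\|\hat B\|\|\hat C\|\le\kappa(\hat\Sigma)$ and $\|h-\hat h\|_2\le\|h-\hat h\|_H$. For a dilation, it holds with $\hat h_t=e_d^\top Y\Lambda^tXe_1$.

*Kolmogorov's inequality.* Let $\mu$ be a complex measure on $\overline{\mathbb D}$, and let $\mathcal C\mu(z)=\int(1-\lambda z)^{-1}d\mu(\lambda)$. If $\mu\ge0$, then $\operatorname{Re}\mathcal C\mu\ge0$ on $\mathbb D$, so $|\mathcal C\mu|^{1/2}\le\sqrt2\operatorname{Re}\sqrt{\mathcal C\mu}$. The right side has mean $\sqrt{2\|\mu\|}$ on each circle $|z|=\rho<1$. A general $\mu$ splits into four positive measures of total mass at most $\sqrt2\|\mu\|$. With Fatou's lemma, we obtain
$$\operatorname*{mean}_{\mathbb T}|\mathcal C\mu|^{1/2}\le4\|\mu\|^{1/2}. \tag{11}$$

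*A growth bound.* Put
$$u(z)=\sum_j\frac{\gamma_j}{1-\lambda_jz},\qquad v=1-\frac u{z^n},\qquad\mathcal J(\rho)=\operatorname*{mean}_{|z|=\rho}\log\max(|v|,\varepsilon).$$
The quantity $\log\max(|v|,\varepsilon)$ is the mean of $\log|v-a|$ over $|a|=\varepsilon$. Each $v-a$ is a polynomial of degree at most $n+N$ divided by $z^n\prod_j(1-\lambda_jz)$. By Jensen's formula, the circular mean of the log modulus of a polynomial is nondecreasing in $\log\rho$, with slope at most its degree. Hence
$$\mathcal J(\rho)-\mathcal J(1)\le N\log\rho\qquad(\rho>1). \tag{12}$$

*The unit circle.* By (10) and Hahn–Banach, $u-z^n=\mathcal C\mu$ for a measure on $\mathbb T$ with $\|\mu\|\le\varepsilon$. By (11) and concavity of the logarithm,
$$\mathcal J(1)\le2\log(5\sqrt\varepsilon)=\log(25\varepsilon).$$

*A large circle.* Choose $\rho$ with $\rho^n\ge162\bar\kappa/\delta^2$ and $\rho|\lambda_j|\ne1$ for all $j$. Split $u$ according to whether $\rho|\lambda_j|<1$. For the remaining terms, use $\frac1{1-\lambda z}=1-\frac1{1-1/(\lambda z)}$. Two applications of (11), after rescaling and inverting the variable, give
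$$\operatorname*{mean}_{|z|=\rho}|u|^{1/2}\le(4+1+4)\sqrt{\bar\kappa}.$$
By Markov's inequality, $|u|>\rho^n/2$ on at most a fraction $\delta$ of this circle. Elsewhere $|v|\ge1/2$. Therefore $\mathcal J(\rho)\ge-\log2-\delta\log(1/\varepsilon)$.

Now (12) gives $N\log\rho\ge(1-\delta)\log(1/\varepsilon)-\log50$. Let $\rho^n\downarrow162\bar\kappa/\delta^2$. ∎

*Proof of Corollary 3.* For $i\ge0$, let $t_i=2^{2^i-1}\varepsilon$ and $d_i=\#\{j:\sigma_j>t_i\}$. Let $i_*$ be the first index with $d_{i_*}=0$. By the Adamyan–Arov–Krein theorem, there are stable filters $h^{(i)}$ with at most $d_i$ states such that $\|h-h^{(i)}\|_H\le\min(t_i,\sigma_1)$ and $h^{(i_*)}=0$. Then
$$h^{(0)}=\sum_{i<i_*}\big(h^{(i)}-h^{(i+1)}\big).$$
The $i$-th summand has at most $2d_i$ states and Hankel norm at most $2\min(t_{i+1},\sigma_1)$. Apply Theorem 1 to it with relative error $2^{-i-2}\varepsilon/t_{i+1}$, and run the resulting SSMs in parallel.

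The total error is at most $2\varepsilon$. Since $t_{i+1}\ge2t_i$ and $t_{i_*-1}<\sigma_1$, the internal gain is $\lesssim\sum_{i<i_*}\min(t_{i+1},\sigma_1)\le3\sigma_1$. The number of states is
$$\lesssim\sum_i2^id_i=\sum_j\sum_{i:\,t_i<\sigma_j}2^i\le2\sum_{j:\,\sigma_j>\varepsilon}\log_2(2\sigma_j/\varepsilon).\qquad∎$$

### B.3 Normalized Companion Matrices

*Proof of Theorem 3.* Let $\xi=e^{i\pi\sqrt2}$. A normalized block of size $n$ has characteristic polynomial $Q(z)=z^n-\sum_{k<n}a_kz^k$, whose roots lie in $\overline{\mathbb D}$. So $Q/Q^\#$ is a finite Blaschke product, and its zeros are the roots of $Q$ in $\mathbb D$.

For $k\ge1$, we have $\operatorname{dist}(k\sqrt2,\mathbb Z)\ge1/(4k)$, because $|2k^2-l^2|\ge1$ for every integer $l$. As the $a_k$ are real,
$$|Q^\#(\xi)|=|Q(\xi)|\ge\operatorname{Re}\big(\xi^{-n}Q(\xi)\big)\ge1-\max_{1\le k\le n}|\cos(\pi k\sqrt2)|\gtrsim n^{-2}.$$
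The derivatives of $Q$ and $Q^\#$ are at most $2n$ in modulus on $\overline{\mathbb D}$, and $|\lambda-\xi|=\delta$. Hence $|Q(\lambda)/Q^\#(\lambda)|\ge1-O(n^3\delta)$. Let $\theta$ be the product of these Blaschke products over all blocks. Then
$$|\theta(\lambda)|\ge1-O(N^3\delta). \tag{13}$$

The hypothesis makes $\hat h$ square summable, so only eigenvalues in $\mathbb D$ contribute to it. Thus $\varphi\mapsto\sum_t\hat h_t\varphi_t$ is a combination of values and derivatives of $\varphi$ at the zeros of $\theta$, of orders below their multiplicities. It therefore vanishes at $\varphi(z)=\theta(z)/(1-\bar\lambda z)$.

We have $\|\varphi\|_2=(1-|\lambda|^2)^{-1/2}$ and $\|h\|_2\le2(1-|\lambda|^2)^{-1/2}$. Consequently
$$\frac{|\theta(\lambda)|}{1-|\lambda|^2}-\frac1{|1-\bar\lambda^2|}\le|\varphi(\lambda)+\varphi(\bar\lambda)|=\Big|\sum_t(h_t-\hat h_t)\varphi_t\Big|\le\frac1{2(1-|\lambda|^2)} .$$
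Since $|1-\bar\lambda^2|\gtrsim1$, this gives $|\theta(\lambda)|\le\frac12+O(\delta)$. Comparing with (13) yields $N^3\delta\gtrsim1$. ∎
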